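\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\Sh}{\operatorname{Sh}}

\title{Oblique Splits: A computational limit on generalizing Integrated Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Generalized Integrated Gradients (GIG) \citep{gig}, which explains models whose discontinuities are perpendicular to the axes, has no tractable extension to oblique splits unless the polynomial hierarchy collapses. Shapley's four axioms admit many credit assignment rules on oblique decision trees. We prove that every one of them is \#P-hard, under reductions with polynomial advice, on a single tree with one nonzero leaf and at most four variables per split. For monotone rules no advice is needed, the path may be required to cross every split transversally, and even the sign of one credit is \#P-hard. We also construct extensions of GIG which show that the obstruction disappears if one gives up anonymity or accepts inverse-polynomial additive error.
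\end{abstract}

\section{Introduction}

A model used for lending or medical decisions must often say why it scored two cases differently. A standard answer divides the difference in scores among the input variables, by a rule chosen for the axioms it satisfies. Such a rule is useful only if it can also be computed.

Integrated Gradients (IG) \citep{ig} treats smooth models with the value of \citet{as}. \citet{gig} extend IG to models with jumps across axis-parallel hyperplanes. Their method, GIG, follows the straight path between the two cases and computes a Shapley value wherever the path meets several hyperplanes at once. They observe that a single oblique boundary can be handled through its normal, but that their construction does not cover corners formed by oblique hyperplanes (their Section 4.1).

In this paper, we ask whether any construction can cover those corners at a reasonable cost. We study the simplest models that have them, single decision trees. On an axis-parallel tree GIG takes polynomial time, however many splits meet at a corner. On an oblique tree the axioms no longer determine the credits, and one might hope to use that freedom to design a fast rule.

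We prove that this hope fails. Every efficient, linear, anonymous rule that ignores null variables is \#P-hard on oblique trees, under reductions with advice (Theorem~\ref{main}). If the rule is also monotone, one explicit reduction works for all rules at once, even when neither endpoint may lie on a split (Theorem~\ref{sign}). Conversely, there is a polynomial-time extension of GIG that lacks only anonymity, and its symmetrization can be estimated by sampling (Theorem~\ref{upper}).

The earlier hardness results known to us concern a specified Shapley value or power index. Ours apply to a rule about which nothing is known except its axioms, on inputs where the axioms leave its value open. Section~\ref{discussion} gives the comparison.

\section{Background}

\subsection{Trees and credit assignment rules}

We write $\I[\cdot]$ or $\I_A$ for indicators, $\one$ for the all-ones vector, and $[n]=\{1,\dots,n\}$.

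\begin{definition}[Oblique tree]
An \emph{oblique tree} on $\R^d$ is a finite binary tree with a test $a\cdot x>b$ at each internal node and a value at each leaf. All numbers are rational and written in binary, and $a\neq0$. The tree is \emph{axis-parallel} if each $a$ has one nonzero entry. We let $\mathcal T_d$ be the set of functions computed by oblique trees.
\end{definition}

Grafting trees onto leaves shows that $\mathcal T_d$ is closed under rational linear combinations and products. By a \emph{polyhedron} we mean an intersection of finitely many rational half-spaces, each open or closed. Its indicator is computed by a tree with one split per half-space and one nonzero leaf.

\begin{definition}[Admissible rule]\label{axioms}
A \emph{rule} assigns a vector $\Xi(f,s,e)\in\R^d$ to each $f\in\mathcal T_d$ and each \emph{query} $(s,e)\in\R^d\times\R^d$, for every $d$. It is \emph{admissible} if it has the following properties.
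\begin{trivlist}
\item {\bf Efficient} $\sum_i\Xi_i(f,s,e)=f(e)-f(s)$.
\item {\bf Linear} $\Xi(f,s,e)$ is linear in $f$ over the rationals.
\item {\bf Insensitive to null variables} If $f$ does not depend on $x_i$, then $\Xi_i(f,s,e)=0$.
\item {\bf Anonymous} $\Xi(f\circ\pi^{-1},\pi s,\pi e)=\pi\,\Xi(f,s,e)$ for every permutation $\pi$ of the coordinates.
\end{trivlist}
\end{definition}

These are the axioms of \citet{shapley}. Anonymity corresponds to the strong symmetry of \citet{gig}. They state that axiom with a continuity proviso, but also apply it to their discontinuous terms, and we omit the proviso. As in their work, a rule depends on the function $f$ and not on the tree that represents it.

\begin{definition}[Monotone rule]
A rule is \emph{monotone} if $(e_i-s_i)\,\Xi_i(f,s,e)\ge0$ whenever $f$ is nondecreasing in $x_i$.
\end{definition}

Thus a model that never penalizes income cannot blame a higher income. For linear rules this is the analogue of the strong monotonicity of \citet{young}.

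\begin{definition}[Transversal query]
A query $(s,e)$ is \emph{transversal} for a tree if neither $s$ nor $e$ lies on any of its hyperplanes $a\cdot x=b$.
\end{definition}

The segment of a transversal query meets each hyperplane at most once, though it may meet many of them at the same point.

\subsection{GIG on axis-parallel trees}\label{gigdef}

For a set function $g$ on $[d]$, let $\Sh(g)$ be its Shapley value. The $i$th component is the expectation of $g(S\cup\{i\})-g(S)$, where $S$ is the set of predecessors of $i$ in a uniformly random order. Consider an axis-parallel tree and a transversal query. At each point where the segment meets a split, let $g(S)$ be the value of the tree when the variables in $S$ are moved slightly toward $e$ and the others slightly toward $s$. GIG is the sum of $\Sh(g)$ over these points \citep[Section 8.1]{gig}. We say that a rule \emph{extends GIG} if it returns this sum on all such inputs.

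\subsection{Two counting problems}

Let $\ext(P)$ be the number of linear extensions of a partial order $P$, and $\ind(G)$ the number of independent sets of a graph $G$, including the empty set. Both functions are \#P-complete under polynomial-time Turing reductions. The first statement is due to \citet{bw}. The second is the theorem of \citet{valiant} on monotone 2-SAT.

A reduction \emph{with polynomial advice} may read a string of polynomial length that depends only on the length of its input. Suppose that a problem is \#P-hard under such reductions and has a polynomial-time algorithm. Then $\mathrm P^{\#\mathrm P}\subseteq\mathrm{P/poly}$, and the polynomial hierarchy collapses \citep{kl}.

\section{Some oblique credit assignment problems}\label{examples}

Two examples show why the familiar arguments do not give our result.

First, take $f=\I[x_1+2x_2>0]$ and the query $(-\one,\one)$. Baseline Shapley \citep{sn}, which evaluates $f$ at the vertices of the box spanned by the query, gives the credits $(0,1)$. The rule $\Xi^{\rm sym}$ of Section~\ref{construction} gives $(1/2,1/2)$. Both rules are admissible, so the axioms do not determine the credits even for one split. Baseline Shapley is \#P-hard on one split in many variables, because it includes the Shapley value of weighted voting games \citep{dp}. But dividing the jump along the normal, which here gives $(1/3,2/3)$, takes polynomial time. The hardness of one rule need not pass to another.

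Next, suppose that an oblique tree computes a function of the bits $\I[x_i>0]$ alone. Shapley's uniqueness theorem now determines the credits at $(-\one,\one)$, and one might try to encode a hard game in this way. However, we can read off the game at the points $(\pm\epsilon,\pm\epsilon^2,\dots,\pm\epsilon^d)$ for small $\epsilon$. At those points each split is constant or is decided by one sign. The game therefore has an ordinary decision tree of the same size, and its Shapley value is easy. A lower bound must use trees to which the uniqueness theorem does not apply.

\section{Intuitive description of the lower bound}

Reserve a variable $x_0$, and consider the model that returns $1$ when $x_0>0$ and the other variables lie in a region $A$. Call the credit of $x_0$ the \emph{mass} of $A$. Mass is additive and is unchanged by permuting variables. It may be negative or unbounded, and it may be concentrated on hyperplanes.

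Split a region according to the order of $n$ of the variables. If ties have no mass, the $n!$ strict orders share the mass equally. The mass of a system of comparisons $x_a<x_b$ then counts linear extensions.

A rule can defeat this argument by putting mass on ties, perhaps with signs that cancel the hard term. In that case we use the ties themselves. For nonnegative quantities $u$ and $u'$, the single inequality $u+u'>0$ says that they are not both zero. Applied to differences of variables, it says that two ties do not both occur, which is the constraint that defines an independent set.

It remains to control the unknown masses of the different patterns of ties. We give each tie many interchangeable positions and vary how many of them are available. The total mass is then a polynomial in that number, and its leading coefficient is a known nonzero multiple of the number of independent sets.

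\section{Hardness of every admissible rule}\label{mainsection}

\begin{theorem}[No admissible rule is tractable]\label{main}
Let $\Xi$ be an admissible rule and let $0<\gamma\le1$. Given an oblique tree $f$ on $\R^d$, computing one specified component of $\Xi(f,-\one,\one)$ within additive error $2^{-d^\gamma}$ is \#P-hard under polynomial-time Turing reductions with polynomial advice.

This holds even when $f$ is the indicator of a polyhedron and each split has threshold zero and at most four nonzero coefficients, all in $\{\pm1,\pm2\}$.
\end{theorem}

The proof has four steps.
\begin{enumerate}
\item We turn the rule into an additive set function and compute it on orthants (Lemma~\ref{mass}).
\item We show that either the ties in some block of variables are negligible, or $n$ disjoint ties have mass together (Lemma~\ref{dichotomy}).
\item In the first case we count linear extensions (Lemma~\ref{caseA}).
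\item In the second case we count independent sets (Lemmas~\ref{slots} and~\ref{caseB}).
\end{enumerate}

\subsection{Turning credit into mass}

Let $d=N+1$ and name the variables $x_0,\dots,x_N$. For $A\subseteq\R^N$ with $\I_A\in\mathcal T_N$, put
\[
m(A)=\Xi_0\bigl(\I[x_0>0]\,\I_A(x_1,\dots,x_N),\,-\one,\,\one\bigr).
\]

\begin{lemma}\label{mass}
The function $m$ is finitely additive and invariant under permutations of $[N]$. For disjoint $S,T\subseteq[N]$,
\begin{equation}\label{orthant}
m\{x_i>0\text{ for }i\in S,\ x_i\le0\text{ for }i\in T\}=\frac{|S|!\,|T|!}{(|S|+|T|+1)!}.
\end{equation}
If $\Xi$ is monotone, then $m\ge0$.
\end{lemma}

\begin{proof}
Additivity follows from linearity. Invariance follows from anonymity, because permutations fix $\pm\one$.

The function $\I[x_i>0\text{ for }i\in S\cup\{0\}]$ rises from $0$ to $1$ along the query. It is symmetric in its $|S|+1$ variables and ignores the others. Each of its variables therefore receives $1/(|S|+1)=\int_0^1t^{|S|}\,dt$. Inclusion--exclusion over $T$ gives $\int_0^1t^{|S|}(1-t)^{|T|}\,dt$, which is \eqref{orthant}.

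Finally, $\I[x_0>0]\,\I_A$ is nondecreasing in $x_0$.
\end{proof}

\subsection{Searching for ties}

Fix $n\ge2$ and $N\ge5n^2$. Choose disjoint blocks $B_1,\dots,B_n$ of $n$ indices each and $D_1,\dots,D_n$ of $4n$ indices each. Let
\[
R_0=\Bigl\{x_j\le0\text{ for }j\in\textstyle\bigcup_iB_i,\quad x_j>0\text{ for }j\in\bigcup_iD_i\Bigr\}.
\]
By \eqref{orthant}, $m(R_0)\ge2^{-5n^2}/(5n^2+1)$. Set
\[
\eta=\frac1{16\,n^{2n}},\qquad \rho=2^{-4n^2}\eta^n\,|m(R_0)|.
\]
Then $\eta\rho\ge2^{-O(n^2\log n)}$.

A \emph{cell} of $B_i$ is the set of points whose coordinates in $B_i$ stand in a given weak order, that is, a total order with ties allowed. The cells of $B_i$ partition $\R^N$, and there are at most $n^n$ of them. Each is a polyhedron defined by comparisons of two variables. Exactly $n!$ of the cells are \emph{strict}, and we call the others \emph{tied}.

\begin{lemma}\label{dichotomy}
At least one of the following holds.
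\begin{enumerate}
\item[(A)] For some $i$, there is a set $R=R_0\cap F_1\cap\dots\cap F_{i-1}$, with $F_j$ a cell of $B_j$, such that $|m(R)|\ge\rho$ and $|m(R\cap F)|\le\eta|m(R)|$ for every tied cell $F$ of $B_i$.
\item[(B)] There are tied cells $F_i$ of $B_i$, for $i\in[n]$, such that
\[|m(R_0\cap F_1\cap\dots\cap F_n)|\ge\eta^n|m(R_0)|.\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $i=1,\dots,n$ in turn, look for a tied cell $F_i$ of $B_i$ with $|m(R_{i-1}\cap F_i)|>\eta|m(R_{i-1})|$, and put $R_i=R_{i-1}\cap F_i$. If no such cell exists at step $i$, then (A) holds with $R=R_{i-1}$. Otherwise (B) holds.
\end{proof}

\subsection{Counting when ties are negligible}

\begin{lemma}\label{caseA}
Suppose that (A) holds. Given $i$ and $R$, one can compute $\ext(P)$ for every partial order $P$ on $n$ elements, in polynomial time, from two values of $m$ known within $\eta\rho$.
\end{lemma}

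\begin{proof}
Identify the elements of $P$ with $B_i$, and put
\[
M=m(R),\qquad M_P=m\bigl(R\cap\{x_a<x_b\text{ whenever }a<_Pb\}\bigr).
\]
The set $R$ is invariant under permutations of $B_i$, so its intersections with the strict cells have a common mass $c$. The comparisons prescribed by $P$ define a union of cells, of which exactly $\ext(P)$ are strict. Hence $|M-n!\,c|$ and $|M_P-\ext(P)\,c|$ are both at most $n^n\eta|M|$. Since $\ext(P)\le n!$,
\[
|n!\,M_P-\ext(P)\,M|\le2\,n!\,n^n\eta|M|\le|M|/8.
\]
Replacing $M$ and $M_P$ by their approximations $\tilde M$ and $\tilde M_P$ adds at most $2\,n!\,\eta|M|\le|M|/8$ to the left side. Also $|\tilde M|\ge3|M|/4$. Thus $n!\,\tilde M_P/\tilde M$ is within $1/3$ of $\ext(P)$, and we round it.
\end{proof}

\subsection{Counting when ties have mass}

In case (B) the cells $F_i$ may all have different shapes, so we cannot exchange the blocks $B_i$ with one another. We obtain the symmetry we need from the blocks $D_i$.

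\begin{lemma}\label{slots}
Suppose that (B) holds. Then there are indices $y_i\ne z_i$ in $B_i$, sets $Y_i\subseteq D_i\cup\{y_i\}$ of size $2n$ containing $y_i$, and a polyhedron $Q$ with the following properties. Write $u_j=x_j-x_{z_i}$ for $j\in Y_i$.
\begin{enumerate}
\item $Q$ is defined by $O(n^2)$ comparisons of a variable with another variable or with zero.
\item $Q$ is invariant under permutations of each $Y_i$, and every $u_j$ is nonnegative on $Q$.
\item The set $K$ of points of $Q$ at which $u_j=0$ exactly for $j\in\{y_1,\dots,y_n\}$ has $|m(K)|\ge\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose distinct $y_i,z_i$ that are tied in $F_i$. Let $R'$ impose, on each $B_i\setminus\{y_i\}$, nonpositivity and the weak order inherited from $F_i$. Then
\[
R_0\cap F_1\cap\dots\cap F_n=R'\cap\{x_{y_i}=x_{z_i}\text{ for all }i\}\cap\{x_j>0\text{ for }j\in\textstyle\bigcup_iD_i\}.
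\]
On $R'$ we have $x_{z_i}\le0$. So, for $j\in D_i$,
\[
\I[x_j>0]=\I[x_{z_i}<x_j]-\I[x_{z_i}<x_j\le0].
\]
Substitute this for all $4n^2$ indices $j$ and expand the product. Among the $2^{4n^2}$ terms, one has mass at least $\rho$ in absolute value. That term is, up to sign, the indicator of a set
\[
K=R'\cap\{x_{y_i}=x_{z_i}\text{ for all }i\}\cap\{x_{z_i}<x_j\le b_j\text{ for all }i\text{ and }j\in D_i\},
\]
where each $b_j$ is $0$ or $\infty$.

In $D_i$ select $2n-1$ indices with a common value $\omega_i$ of $b_j$, and let $Y_i$ consist of these indices and $y_i$. Define $Q$ by the conditions of $R'$, the conditions $x_{z_i}<x_j\le b_j$ for the unselected $j\in D_i$, and
\[
x_{z_i}\le x_j\le\omega_i\qquad(j\in Y_i).
\]
Only these last conditions involve $Y_i$, so the first two properties hold. On $R'$, the equation $x_{y_i}=x_{z_i}$ implies $x_{y_i}\le0\le\omega_i$. Hence $K$ is the set described in the third property.
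\end{proof}

\begin{lemma}\label{caseB}
Given the data of Lemma~\ref{slots}, one can compute $\ind(G)$ for every graph $G$ on $[n]$, in polynomial time, from $n+2$ values of $m$ known within $\eta\rho$.
\end{lemma}

\begin{proof}
For $J\subseteq\bigcup_iY_i$, let $K_J$ be the set of points of $Q$ at which $u_j=0$ exactly for $j\in J$. These sets partition $Q$. Suppose that $J$ meets each $Y_i$ at most once. By invariance, $m(K_J)$ depends only on the \emph{support} $I=\{i:J\cap Y_i\ne\emptyset\}$. Call this mass $c_I$. In particular, $c_{[n]}=m(K)$.

Label the elements of each $Y_i$ bijectively by pairs consisting of a \emph{color} in $\{0,1\}$ and a \emph{rank} in $[n]$. For $\tau=0,\dots,n$, let $Q_\tau$ be the part of $Q$ on which
\begin{itemize}
\item $u_j>0$ for every $j$ of rank greater than $\tau$;
\item $u_j+u_{j'}>0$ for all distinct $j,j'$ in the same $Y_i$;
\item $u_j+u_{j'}>0$ whenever $j\in Y_i$ and $j'\in Y_{i'}$ both have color $1$ and $ii'$ is an edge of $G$.
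\end{itemize}
Since the $u_j$ are nonnegative on $Q$, the polyhedron $Q_\tau$ is a union of sets $K_J$. A set $J$ occurs exactly when it uses only ranks up to $\tau$, meets each $Y_i$ at most once, and has its elements of color $1$ over an independent set of $G$. For a given support $I$ there are $\tau^{|I|}$ choices of ranks and $\ind(G[I])$ choices of colors. Therefore, with $0^0=1$,
\[
m(Q_\tau)=\sum_{I\subseteq[n]}c_I\,\ind(G[I])\,\tau^{|I|}.
\]
The $n$th finite difference of this polynomial removes every term with $I\ne[n]$:
\begin{equation}\label{difference}
\frac1{n!}\sum_{\tau=0}^n(-1)^{n-\tau}\binom n\tau m(Q_\tau)=m(K)\,\ind(G).
\end{equation}
With approximate masses, each side of \eqref{difference} changes by at most $2^n\eta\rho\le|m(K)|/16$. The approximation to $m(K)$ has absolute value at least $3|m(K)|/4$. Dividing the approximate left side by it gives $\ind(G)$ within $1/6$.
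\end{proof}

\subsection{Completing the reduction}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix a function in \#P and reductions from it to $\ext$ and to $\ind$. For a given input length, choose a polynomially bounded $n$ that exceeds the sizes of all partial orders and graphs queried by either reduction. We may pad every query to size exactly $n$. Adding a new greatest element preserves $\ext$, and adding an isolated vertex doubles $\ind$.

Take $N=n^{\lceil3/\gamma\rceil}$. Once $n$ exceeds an absolute constant, $N\ge5n^2$ and $2^{-d^\gamma}\le2^{-n^3}\le\eta\rho$. The advice names a case of Lemma~\ref{dichotomy} that holds and supplies the data required by Lemma~\ref{caseA} or Lemma~\ref{caseB}. It has polynomial length and, for fixed $\Xi$ and $\gamma$, depends only on $n$. We then run the reduction to $\ext$ in case (A), and the reduction to $\ind$ in case (B).

Every inequality used is a sign condition, a comparison of two variables, or of the form $u_j+u_{j'}>0$. This gives the stated restriction on the splits.
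\end{proof}

\begin{remark}
If $m$ vanishes on polyhedra with empty interior, then (A) holds with $R=R_0$. For such rules no advice is needed, and two variables per split suffice.
\end{remark}

\section{Hardness on transversal queries}\label{transversal}

The reduction above uses hyperplanes such as $x_a=x_b$, which contain the path. A designer might simply refuse such queries. For monotone rules this does not help.

\begin{theorem}[The sign of a credit is hard]\label{sign}
Given a partial order $P$ on $n\ge2$ elements and an integer $1\le k\le n!$, one can construct in polynomial time an oblique tree $f$, for which $(-\one,\one)$ is transversal, such that every monotone admissible rule satisfies
\[
\Xi_0(f,-\one,\one)>0\ \text{ if }\ext(P)\ge k,\qquad
\Xi_0(f,-\one,\one)<0\ \text{ if }\ext(P)<k.
\]
The rule need only be defined, and obey the axioms, on transversal queries. By binary search on $k$, finding the sign of a credit is \#P-hard under ordinary polynomial-time Turing reductions.
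\end{theorem}

Let $\mathcal A$ be the Boolean algebra generated by the rational half-spaces $\{a\cdot x>0\}$ of $\R^N$ with $a\cdot\one\ne0$. It is closed under permutations. The proof of Lemma~\ref{mass}, restricted to $\mathcal A$, uses only transversal queries. So $m$ is an invariant, finitely additive probability on $\mathcal A$ that satisfies \eqref{orthant}. We shall construct $n$ linear forms that are rarely close to one another under any such $m$.

\subsection{Reducing to independent variables}

\begin{lemma}\label{iid}
Let $A\in\mathcal A$ depend on $\kappa\le\sqrt N$ coordinates. Suppose that $\Pr(A)\le\theta$ whenever those coordinates are independent with a common finitely supported law. Then $m(A)\le2\theta$.
\end{lemma}

\begin{proof}
Let $g(x)=\frac1{N!}\sum_\pi\I_A(\pi x)$. This is the probability of $A$ when its $\kappa$ coordinates are drawn without replacement from the list $x_1,\dots,x_N$. Drawing with replacement repeats an index with probability at most $\kappa^2/(2N)\le1/2$. Conditioning on no repetition therefore gives $g(x)\le2\theta$ for every $x$. The function $g$ is simple and $\mathcal A$-measurable, so $m(A)=\int g\,dm\le2\theta$.
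\end{proof}

\subsection{Separating the linear forms}

Let $L\ge1$ be an integer and $r=4L^3$. Among the coordinates, name variables $y$, $p_1,\dots,p_L$, $q_1,\dots,q_L$, and $x_{a,j}$ for $a\in[n]$ and $j\in[r]$. Take $N=(1+2L+nr)^2$, leaving the other coordinates unused. Put
\begin{gather*}
w_a=\sum_{j=1}^r2^jx_{a,j},\qquad E_{ab}=\{|w_a-w_b|\le y\},\\
B=\{y>0,\ \ 2p_j>y\text{ and }q_j\le0\text{ for all }j\in[L]\}.
\end{gather*}
The forms $2p_j-y$ and $w_a-w_b-y$ have coefficient sums $1$ and $-1$. Hence $B$ and $E_{ab}$ belong to $\mathcal A$.

\begin{lemma}\label{separate}
We have $m(B)\ge4^{-L}/(2L+2)^2$, and $m(B\cap E_{ab})\le2(L+1)\,8^{-L}$ for $a\ne b$.
\end{lemma}

\begin{proof}
Consider the orthant on which $y$ and all $p_j$ are positive and all $q_j$ are nonpositive. One of $y,p_1,\dots,p_L$ is smallest, so this orthant is covered by $B$ and its $L$ images under the exchanges of $y$ with a $p_j$. By \eqref{orthant},
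\[
m(B)\ge\frac1{L+1}\cdot\frac{(L+1)!\,L!}{(2L+2)!}\ge\frac{4^{-L}}{(2L+2)^2}.
\]

For the second bound we use Lemma~\ref{iid}. Let all variables be independent copies of some $X$, and condition on a value $y>0$. It suffices to show that $\Pr(B\cap E_{ab})\le(L+1)8^{-L}$. Put $\alpha=\Pr(X>y/2)$ and $\beta=\Pr(X\le0)$. The events $B$ and $E_{ab}$ are now independent, and $\Pr(B)=(\alpha\beta)^L\le4^{-L}$. If $\alpha\beta\le1/8$, we are done.

Otherwise, the differences $\Delta_j=x_{a,j}-x_{b,j}$ satisfy $\Pr(|\Delta_j|>y/2)\ge2\alpha\beta>1/4$. They are independent, identically distributed and symmetric. We may thus represent them as $\Delta_j=\sigma_j\varphi(U_j)$, where the $\sigma_j$ are fair signs, the $U_j$ are uniform on $(0,1)$, all of these are independent, and $\varphi$ is the quantile function of $|\Delta_1|$. The function $\varphi$ is nondecreasing and exceeds $y/2$ on $(3/4,1)$.

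Cut $(3/4,1)$ into $L$ consecutive intervals of equal length, and cut $[r]$ into $L$ consecutive groups of size $4L^2$. Except with probability at most
\[
L\Bigl(1-\frac1{4L}\Bigr)^{4L^2}\le L\,2^{-L},
\]
the $t$th group contains, for every $t$, an index $j_t$ with $U_{j_t}$ in the $t$th interval. The numbers $\lambda_t=2^{j_t}\varphi(U_{j_t})$ then satisfy $\lambda_1>y$ and $\lambda_{t+1}\ge2\lambda_t$. By induction, $\lambda_t-\sum_{t'<t}\lambda_{t'}\ge\lambda_1$. Any two of the $2^L$ sums $\sum_t\pm\lambda_t$ consequently differ by more than $2y$.

Fix all the $U_j$, and all signs other than the $\sigma_{j_t}$. At most one choice of the remaining $L$ signs puts $w_a-w_b$ in $[-y,y]$. Hence $\Pr(E_{ab})\le(L+1)2^{-L}$, and multiplying by $\Pr(B)$ finishes the proof.
\end{proof}

\subsection{Construction of the tree}

\begin{proof}[Proof of Theorem~\ref{sign}]
Choose the least $L\ge1$ with $4n^2(L+1)^32^{-L}\le1/(4\,n!)$, so that $L=O(n\log n)$. Let $E=\bigcup_{a<b}E_{ab}$ and $\delta=m(B\cap E)/m(B)$. By Lemma~\ref{separate}, $\delta\le1/(4\,n!)$.

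For a partial order $P$ on $[n]$, put
\[C_P=\{w_b-w_a>y\text{ whenever }a<_Pb\}\in\mathcal A.\]
The sets $B\cap C_T$, for the $n!$ total orders $T$, partition $B\setminus E$. Permuting the blocks $(x_{a,1},\dots,x_{a,r})$ permutes these sets transitively. Each therefore has mass $(1-\delta)m(B)/n!$. Such a set lies in $C_P$ if $T$ extends $P$, and misses $C_P$ otherwise. It follows that
\[
0\le\frac{m(B\cap C_P)}{m(B)}-(1-\delta)\frac{\ext(P)}{n!}\le\delta.
\]
So $n!\,m(B\cap C_P)/m(B)$ is within $n!\,\delta\le1/4$ of $\ext(P)$.

Now let
\[
f=\I[x_0>0]\;\I_B\;\bigl(n!\,\I_{C_P}-k+\tfrac12\bigr).
\]
Testing the defining inequalities one after another gives a tree of polynomial bit size, and $(-\one,\one)$ is transversal for it. By linearity, $\Xi_0(f,-\one,\one)/m(B)$ is within $1/4$ of $\ext(P)-k+\frac12$. Since $m(B)>0$, the theorem follows.
\end{proof}

\section{Details of two extensions of GIG}\label{construction}

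We now show that rules covered by our theorems exist, and that neither anonymity nor the demand for high accuracy can be dropped. Our rules also have three further properties that \citet{gig} ask for. They are \emph{reflexive}: exchanging $s$ and $e$ negates the credits. They are \emph{insensitive to constant variables}: $s_i=e_i$ implies $\Xi_i=0$. And they are \emph{local}: they depend only on the values of $f$ in an arbitrarily small neighborhood of the closed segment.

\begin{theorem}[Matching constructions]\label{upper}
There are rules $\Xi^{\rm lex}$ and $\Xi^{\rm sym}$ that extend GIG and are efficient, linear, insensitive to null and constant variables, reflexive, local, and monotone on transversal queries. Moreover, on rational queries:
\begin{enumerate}
\item $\Xi^{\rm lex}$ can be computed exactly in polynomial time.
\item $\Xi^{\rm sym}$, which is also anonymous, can be computed exactly in polynomial time with a \#P oracle. If the leaf values lie in $[0,1]$, it can be estimated within $\delta$, with probability at least $1-\beta$, in time polynomial in the input size, $1/\delta$ and $\log(1/\beta)$.
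\end{enumerate}
\end{theorem}

\begin{proof}
{\bf The rule.} Index the variables by $[d]$. If $a$ is a vector of polynomials in $\epsilon$, then $f(a(\epsilon))$ is constant for small $\epsilon>0$. Write $f\langle a\rangle$ for that value. For two such vectors, define the staircase credits
\[
\St_i(a,b)=f\langle b_1,\dots,b_i,a_{i+1},\dots,a_d\rangle-f\langle b_1,\dots,b_{i-1},a_i,\dots,a_d\rangle.
\]
They sum to $f\langle b\rangle-f\langle a\rangle$. Let $v=e-s$ and $h=(\epsilon v_1,\epsilon^2v_2,\dots,\epsilon^dv_d)$, and let $h_S$ agree with $h$ on $S$ and vanish elsewhere. For $z=s+tv$, put
\begin{align*}
g_t(S)&=f\langle z+h_S-h_{[d]\setminus S}\rangle,\\
c(t)&=\St(z-\epsilon v,\,z-h)+\Sh(g_t)-\St(z+\epsilon v,\,z+h).
\end{align*}
For a given tree and query, $c(t)$ depends only on the position of $z$ (below, on or above) relative to each split. If the tree has $\ell$ splits, $c$ is therefore constant between at most $\ell$ crossing times. Define
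\[
\Xi^{\rm lex}(f,s,e)=-\St(s+\epsilon v,\,s)+\sum_{0<t<1}\Bigl(c(t)-\frac{c(t^-)+c(t^+)}2\Bigr)+\St(e-\epsilon v,\,e),
\]
where $c(t^\pm)$ are the one-sided limits. Only crossing times contribute to the sum, and the definition refers to $f$ alone.

{\bf The axioms.} Linearity and locality are immediate. The components of $c(t)$ sum to the jump $f\langle z+\epsilon v\rangle-f\langle z-\epsilon v\rangle$, and those of $c(t^\pm)$ sum to zero. Efficiency follows by telescoping.

Every term in the $i$th component compares two points that differ only in coordinate $i$, by a multiple of $v_i$. Null and constant variables thus receive zero.

Exchanging $s$ and $e$ negates $v$ and $h$. At a given point $z$, this exchanges the two staircases in $c$ and replaces $g_t(S)$ by $g_t([d]\setminus S)$, which negates the Shapley value. It also exchanges the two endpoint staircases. So the rule is reflexive.

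For a transversal query, the endpoint terms and the limits $c(t^\pm)$ vanish. Since $0<\epsilon^i\le\epsilon$, each $c_i(t)$ is a nonnegative combination of increments of $f$ obtained by moving coordinate $i$ in the direction of $v_i$. This proves monotonicity. If the tree is also axis-parallel, the staircases in $c(t)$ cross no split, and $g_t$ is the game of Section~\ref{gigdef}. So the rule extends GIG.

{\bf The running time.} Each value $f\langle a\rangle$ is found by reading the lowest nonzero coefficient of one polynomial per split. In the game $g_t$, a split $a\cdot x>b$ has a constant outcome unless $a\cdot z=b$ and some $a_iv_i$ is nonzero. In that case its outcome is decided by whether the least such $i$ belongs to $S$.

Each reachable leaf therefore requires that some $p$ specified variables lie in $S$ and some $q$ others lie outside it. The Shapley value of the indicator of this event is $(p-1)!\,q!/(p+q)!$ for each of the former, $-p!\,(q-1)!/(p+q)!$ for each of the latter, and zero for the rest. Summing over the leaves, weighted by their values, computes $\Sh(g_t)$ in polynomial time.

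{\bf Symmetrization.} Let
\[
\Xi^{\rm sym}(f,s,e)=\frac1{d!}\sum_\pi\pi^{-1}\,\Xi^{\rm lex}(f\circ\pi^{-1},\pi s,\pi e).
\]
This rule is anonymous and inherits the other listed properties. Let $D$ be a common denominator of the leaf values. After multiplication by $2\,d!\,D$, each summand is an integer vector computable in polynomial time, so a \#P oracle can sum the positive and negative parts. If the leaf values lie in $[0,1]$, every component of every summand has absolute value at most $6\ell+2$. By Hoeffding's inequality, $O((\ell+1)^2\delta^{-2}\log(2d/\beta))$ random permutations suffice.
\end{proof}

\section{Discussion}\label{discussion}

\subsection{Comparison with earlier hardness results}

\citet{dp} prove that the Shapley value of a weighted voting game is \#P-hard. \citet{vdb} and \citet{marzouk} identify tractable and hard cases of conditional, interventional and baseline SHAP for many classes of models. \citet{barcelo} treat whole families of power indices. All of these works fix the way in which a model defines a game. A different definition can escape their lower bounds, as the normal rule does for a single split. Theorems~\ref{main} and~\ref{sign} allow any definition that meets the axioms, including ones that involve no finite game. The impossibility theorems of \citet{bilodeau} also range over a class of rules given by axioms, but concern what the credits reveal about a model rather than the cost of computing them.

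\subsection{Sources of the methods}

The proof of Theorem~\ref{main} uses only that $m$ is additive, permutation invariant and not too small on $R_0$. It is thus a hardness theorem for a general class of signed valuations on polyhedra, and its two cases have classical prototypes. Case (A) follows the argument for volume, which rests on the order polytope of \citet{stanley} and the theorem of \citet{bw}. Case (B) resembles the proof by \citet{roune} that the Euler characteristic of a simplicial complex is \#P-hard, which also passes through independent sets and cliques of alternative states. Polynomial interpolation in counting reductions goes back to \citet{valiant}. What is added here is that every such valuation falls into one of the two cases.

Perturbing the path in order to define a value for nonsmooth games is an idea of \citet{mertens}. The hierarchy of infinitesimals in Section~\ref{construction} is the symbolic perturbation of \citet{em}, and the leaf-by-leaf computation of a Shapley value is standard for trees \citep{lundberg}.

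\subsection{What remains open}

Our lower bounds concern corners at which many splits meet. They place no obstacle in the way of explaining a path that crosses one split at a time.

Theorem~\ref{main} needs advice because we do not know how to carry out the search in Lemma~\ref{dichotomy} in polynomial time. Theorem~\ref{sign} avoids advice, but uses monotonicity and splits with many variables. We do not know whether a non-monotone admissible rule can be tractable on transversal queries alone. Nor do we know whether anonymity can be weakened to equal credit for interchangeable variables, or whether two variables per split suffice in Theorem~\ref{main}.

\section{Summary}

GIG explains an axis-parallel tree in polynomial time. Once a split may involve four variables, no rule satisfying Shapley's axioms can do the same, unless the polynomial hierarchy collapses. For monotone rules on general oblique trees, even the sign of a credit is hard on transversal queries. An efficient extension of GIG to oblique corners must therefore give up an axiom or tolerate additive error, and we have constructed an extension of each kind.

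\end{document}
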